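# THE GRADIENT COMPLEXITY OF SELF-CONCORDANT MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A modification of the Danilin–Pshenichnyi method is shown to be optimal, up to a constant factor, for minimizing self-concordant functions on $R^n$. Suppose that the Hessian at the initial point is known, $n$ is large, and the bound $\Delta$ on the initial gap is at least a large constant times $\ln n$. Then $\Theta\big(\frac{n}{\ln n}(\Delta+\ln\ln\frac1\varepsilon)\big)$ exact evaluations of the function and its gradient are necessary and sufficient for accuracy $\varepsilon\le 1/3$. The lower bound allows randomization and exact line searches. The result is extended to Hessians available at any given price and to interior point methods with a small barrier parameter.*

## 1. Introduction

We study the cost of solving the problem

$$(1)\qquad \min\{\varphi(x)\mid x\in R^n\},$$

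where $\varphi$ is a self-concordant function whose Hessian is expensive or unavailable.

The Danilin–Pshenichnyi method [12] replaces the Hessian in Newton's method by a matrix built from $n$ gradient differences. Đuranović-Miličić [6] equipped it with a new step-size algorithm. For strongly convex functions she proved global and superlinear convergence, under a descent condition and restrictions on the parameters. Behind such methods lies the hope of obtaining the efficiency of Newton's method for a few gradients per iteration. Our purpose is to decide how far this is possible.

On a self-concordant function with initial gap $\Delta\ge1$, the damped Newton method reaches accuracy $\varepsilon$ in $O(\Delta+\ln\ln\frac1\varepsilon)$ iterations, whatever the dimension and the conditioning (see [10], [11]). With difference Hessians it uses about $n$ gradients per iteration. We prove that this factor can be reduced to order $n/\ln n$, and no further.

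More generally, let a gradient cost $1$, let a Hessian cost $w\in[1,\infty]$, and put $d=\min\{w,n\}$. Suppose that the initial Hessian is known, $n\ge n_0$, $\Delta\ge C_0\ln(d+1)$ and $\varepsilon\le1/3$, where $n_0,C_0$ are absolute constants. Theorems 1 and 2 show that the optimal worst-case cost is

$$(2)\qquad \Theta\left(\frac{d}{\ln(d+1)}\Big(\Delta+\ln\ln\frac1\varepsilon\Big)\right).$$

The lower bound holds even if one call reveals the function and its gradient along a whole line. It therefore covers all step-size algorithms and all methods based on Hessian–vector products. In particular, for fixed $\varepsilon$, no method without Hessians has a bound of the form $n(\ln n)^{O(1)}+\Delta^{O(1)}$, and any bound independent of $n$ is at least exponential in $\Delta$. Theorem 3 is the analogue for interior point methods. We assume exact arithmetic, count only oracle calls, and do not optimize constants.

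For functions with a Lipschitz Hessian, reusing Hessians improves the bounds of the cubic Newton method by a power of $d$ (see [5], [1], [4]). By (2), the gain in the self-concordant theory is only logarithmic. Quasi-Newton methods for self-concordant functions are studied in [7]. The global bounds for BFGS in [8] and the gradient interior point method of [14] assume strengthened forms of self-concordance.

The main point of (2) is the term containing $\Delta$. The upper bound for the other term follows the classical scheme of Shamanskii [13] (see also Brent [3]), and we prove its converse to complete the formula. The closest lower bounds known to us are those of Nemirovsky and Yudin [9, Ch. 7] for strongly convex functions, where the factor $n/\ln n$ also appears, and the $\Omega(n)$ bound of Braverman, Hazan, Simchowitz and Woodworth [2] for one quadratic problem. We borrow the use of successive scales from the first and the Wishart matrices from the second. The new step is to join arbitrarily many independent quadratic problems, in the same $n$ variables, into one self-concordant function whose gap grows by only $O(\ln n)$ per problem.

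## 2. Preliminaries

All constants, including those in $O$, $\Omega$ and $\Theta$, are absolute. For a positive definite matrix $A$ we write $\|h\|_A=\langle Ah,h\rangle^{1/2}$.

A $C^3$ function $\varphi$ on an open convex set is *self-concordant* if its Hessian $H(x)$ is positive definite, $\varphi$ tends to $+\infty$ at the boundary, and

$$|D^3\varphi(x)[h,h,h]|\le 2\|h\|_x^3,\qquad\text{where } \|h\|_x=\|h\|_{H(x)}.$$

Put $\lambda(x)=\|\nabla\varphi(x)\|_{H(x)^{-1}}$. The function is a *$\nu$-barrier* if also $\lambda(x)^2\le\nu$ everywhere. These notions are affine invariant. If $\varphi$ has a minimizer $x^*$, the *gap* of $x$ is $\varphi(x)-\varphi(x^*)$.

Let $S(n,\Delta)$ be the class of self-concordant functions $\varphi:R^n\to R$ which have a minimizer, satisfy $H(0)=I$, and have gap at most $\Delta$ at $0$. A *first-order call* returns $\varphi(x),\nabla\varphi(x)$ and costs $1$. A *second-order call* returns $H(x)$ as well and costs $w$. A method is any measurable, possibly randomized, rule for choosing calls and an output. It *solves* the class at cost $N$ if, for every function in the class, it spends at most $N$ and returns a point of gap at most $\varepsilon$ with probability at least $1/2$.

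The following three lemmas will be used.

**Lemma 1.** (see [10, §§4.1–4.2]) *Let $\varphi$ be self-concordant, let $x$ lie in its domain, and put $r=\|y-x\|_x$.*

1. *If $y$ is in the domain, then $\varphi(y)\ge\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+r-\ln(1+r)$.*
2. *If $r<1$, then $y$ is in the domain, $(1-r)^2H(x)\preceq H(y)\preceq(1-r)^{-2}H(x)$, and $\varphi(y)\le\varphi(x)+\langle\nabla\varphi(x),y-x\rangle-r-\ln(1-r)$.*
3. *If $\lambda(x)<1$, then $\|x^*-x\|_x\le\lambda(x)/(1-\lambda(x))$.*
4. *If $\varphi$ is a $\nu$-barrier and $y$ is in the domain, then $\langle\nabla\varphi(x),y-x\rangle\le\nu$. If this product is nonnegative, then $r\le\nu+2\sqrt\nu$.*

**Lemma 2.** *Let $\varphi$ be self-concordant with minimizer $x^*$. For every $x$ in the domain and every integer $k\ge1$ there is a point $z$ such that*

$$\|z-x\|_x\le2^k,\qquad 4^{-k}H(x)\preceq H(z)\preceq4^kH(x),$$

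*and either $z=x^*$ or $\varphi(z)<\varphi(x)-k/25$.*

PROOF. Starting from $x$, make the following move $k$ times. If $\lambda\le1/3$ at the current point, move to $x^*$. Otherwise make a step of local length $1/4$ in the Newton direction, which decreases $\varphi$ by at least $\frac1{12}+\frac14+\ln\frac34>\frac1{25}$. By Lemma 1 every move has local length at most $1/2$, so it changes the local norm by a factor at most $2$. Summing the lengths gives the claim. ∎

In particular, $z=x^*$ if the gap of $x$ is at most $k/25$. Hence the Hessians at any two points of gap at most $D$ differ by a factor at most $K(D)=16^{\lceil25D\rceil}$.

**Lemma 3.** (adaptive Bartlett decomposition, cf. [2]) *Let $\Gamma$ be a $p\times n$ standard Gaussian matrix, $W=\Gamma^T\Gamma$ and $k<\min\{p,n\}$. Let $v_1,\dots,v_k$ be orthonormal, each $v_i$ being a function of $Wv_1,\dots,Wv_{i-1}$, and let $V_i=\mathrm{span}(v_1,\dots,v_i)$. Then*

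$$Wv_i=\sum_{l\le i}\langle b_l,v_i\rangle b_l,\qquad b_i=a_iv_i+\xi_i,$$

*where $b_1,\dots,b_i$ and $Wv_1,\dots,Wv_i$ determine each other. Given $b_1,\dots,b_{i-1}$, the variable $a_i$ has the distribution $\chi_{p-i+1}$, and $\xi_i$ is an independent standard Gaussian vector in $V_i^\perp$.*

PROOF. Rotate $R^p$ so that $\Gamma v_1$ becomes $(a_1,0,\dots,0)$ with $a_1>0$. The restriction of $\Gamma$ to $v_1^\perp$ is independent of $\Gamma v_1$, so it remains standard Gaussian and independent of $a_1$. Call the first row $b_1^T$. The other rows vanish on $v_1$ and form an independent standard Gaussian matrix on $v_1^\perp$. Repeat the argument with this matrix. ∎

## 3. A modification of the Danilin–Pshenichnyi method

As in [12] and [6], we use the matrix $\tilde A$ defined by

$$(3)\qquad \tilde Ar_i=\nabla\varphi(x+r_i)-\nabla\varphi(x),\quad i=1,\dots,n,$$

but we take all differences at one point $x$.

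Suppose that a matrix $B$ and a number $K\ge 1$ with $K^{-1}B\preceq H(x)\preceq KB$ are known, and let $0<\delta\le1/2$. In coordinates where $B=I$, let the $r_i$ be the coordinate vectors multiplied by $h=\delta/(2\sqrt nK^{3/2})$. Write $H=H(x)$. Then $\|r_i\|_x\le h\sqrt K\le1/2$, and integration of the Hessian bounds in Lemma 1 gives $\|H^{-1/2}(\tilde A-H)r_i\|\le2h^2K$. Therefore

$$\|H^{-1/2}(\tilde A-H)H^{-1/2}\|\le2\sqrt n\,hK^{3/2}=\delta,$$

and the symmetric part $A$ of $\tilde A$ satisfies

$$(4)\qquad (1-\delta)H(x)\preceq A\preceq(1+\delta)H(x).$$

If $w<n$, we take $A=H(x)$ instead. In both cases (4) costs at most $d+1$.

A *cycle* from $x$, with parameters $R\ge1$ and $0<\theta<1/2$, consists of the following steps.

**Step 1.** Compute $A$ satisfying (4) with $\delta=1/2$, and put $x_0=x$.

**Step 2.** For $k=0,\dots,\lfloor32R^2/\theta^2\rfloor$ compute $g_k=\nabla\varphi(x_k)$. If $g_k=0$, go to Step 3. Otherwise put

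$$p_k=A^{-1}g_k,\qquad\alpha_k=\frac{\theta}{4\sqrt{\langle g_k,p_k\rangle}},\qquad x_{k+1}=x_k-\alpha_kp_k.$$

**Step 3.** Return the evaluated point $x_k$ with the least value of $\varphi$, and call it $x^+$.

In Section 5 the domain will not be all of $R^n$. For $x_k$ outside the domain, $g_k$ is then a *separating vector*, that is, a nonzero vector with $\langle g_k,y-x_k\rangle\le0$ for all $y$ in the domain.

**Lemma 4.** *Let $D=\varphi(x)-\min\{\varphi(z)\mid\|z-x\|_x\le R\}$. Then*

$$\varphi(x^+)\le\varphi(x)-(1-2\theta)D+\theta.$$

PROOF. Denote the right side by $s$. Let $z$ attain the minimum and put $\bar z=(1-\theta)z+\theta x$. For $\|h\|_x\le1/2$, Lemma 1 gives $\varphi(x+h)+\varphi(x-h)\le2\varphi(x)+1$, so $\varphi(x+h)\le\varphi(x)+D+1$. Every $y$ with $\|y-\bar z\|_A\le\theta/4$ has the form $(1-\theta)z+\theta(x+h)$ with such an $h$. By convexity $\varphi(y)\le s$.

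We now use the standard argument for normalized subgradient steps. If $\varphi(x_k)>s$, or $x_k$ is outside the domain, then $\langle g_k,y-x_k\rangle\le0$ for all these $y$. Hence $\langle g_k,x_k-\bar z\rangle\ge\frac\theta4\langle g_k,p_k\rangle^{1/2}$, and

$$\|x_{k+1}-\bar z\|_A^2\le\|x_k-\bar z\|_A^2-\theta^2/16.$$

Since $\|x_0-\bar z\|_A^2\le2R^2$, this cannot hold for all $k$ in Step 2. ∎

**Theorem 1.** *Let $n\ge1$, $w\in[1,\infty]$, $d=\min\{w,n\}$, $\Delta\ge1$ and $0<\varepsilon\le1/3$. A deterministic method solves $S(n,\Delta)$ at cost*

$$O\left(d+\frac d{\ln(d+1)}\Big(\Delta+\ln\ln\frac1\varepsilon\Big)\right).$$

PROOF. All points at which we compute a matrix will have gap at most $\Delta$, so in (3) we may use $B=I$ and $K=K(\Delta)$. Put

$$k=\lceil\tfrac14\log_2(d+1)\rceil,\qquad R=2^k,\qquad\theta=10^{-5}/R,\qquad L=k/25.$$

A cycle then costs $O(d)$. If the gap of $x$ exceeds $L$, then $D\ge L$ by Lemma 2, and the cycle decreases $\varphi$ by at least $L/2$. Otherwise $D$ equals the gap, and the gap of $x^+$ is at most $\theta(2L+1)\le10^{-5}$. Thus $\lceil2\Delta/L\rceil+1$ cycles produce a point of gap at most $10^{-5}$.

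For the rest of the analysis use coordinates with $H(x^*)=I$. By Lemma 1 this point satisfies $\|x-x^*\|\le1/100$.

Suppose that $\|x-x^*\|\le\delta\le1/100$, and compute $A$ satisfying (4) with this $\delta$. By Lemma 1, $\|A-I\|\le4\delta$, and $\|H(y)-I\|\le3\delta$ for $\|y-x^*\|\le\delta$. In this ball the step $y\mapsto y-A^{-1}\nabla\varphi(y)$ therefore multiplies the error by at most $7\delta/(1-4\delta)\le\sqrt\delta$. So $2\lceil d\rceil$ such steps replace $\delta$ by $\delta^{d+1}$, at total cost $O(d)$. After $\lceil\ln\ln\frac1\varepsilon/\ln(d+1)\rceil$ repetitions the error, and hence the gap, is at most $\varepsilon$. ∎

## 4. The optimality of the modification

Throughout this section $n$ exceeds a sufficiently large absolute constant $n_0$.

Let $\Gamma=[G,-g]$ be an $(n-1)\times n$ standard Gaussian matrix, with $G$ square, and consider the event

$$(5)\qquad \|\Gamma\|\le n^2,\qquad\|G^{-1}\|\le n^2.$$

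A square standard Gaussian matrix of order at most $n$ has a singular value below $n^{-2}$ with probability at most $n^{-1/2}$. Indeed, some column must then lie within $n^{-3/2}$ of the span of the others. Together with Markov's inequality for $\|\Gamma\|_F^2$, this shows that (5) has probability at least $1-n^{-1/2}-n^{-2}$. We call $\Gamma$ *admissible* if it has the Gaussian distribution conditioned on (5). Note that (5) defines a compact set.

Let $e$ be the last coordinate vector of $R^n$, $W=\Gamma^T\Gamma$, $0<\beta\le n^{-5}$ and $A=I+\beta W$. A subspace is *exceptional* for $(W,\beta)$ if it contains a vector $v$ satisfying one of the inequalities

$$(6)\qquad \langle Wv,v\rangle<n^{-4}\|v\|^2,$$

$$(7)\qquad \|v-A^{-1}e\|_A<\beta^{n/10}.$$

**Lemma 5.** *Let $\Gamma$ be admissible and $k\le n/40$. If each $v_i$ is a function of $Wv_1,\dots,Wv_{i-1}$, then the span of $v_1,\dots,v_k$ is exceptional with probability at most $1/8$.*

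PROOF. We may assume that the $v_i$ are orthonormal. Let $\Gamma$ first be unconditioned.

For (6) we compare the cases $p=n-1$ and $p=n$ of Lemma 3. The density of $(b_1,\dots,b_k)$ in the second case with respect to the first is $Z=\prod_i a_i/E\chi_{n-i}$. From $E\chi_m\,E\chi_{m+1}=m$ and $(E\chi_{m+1})^2\le m+1$ we get

$$EZ^2=\prod_{m=n-k}^{n-1}\frac m{(E\chi_m)^2}\le\prod_{m=n-k}^{n-1}\frac{m+1}m=\frac n{n-k}\le\frac{40}{39}.$$

The total variation distance is thus at most $1/(2\sqrt{39})<0.081$. Whether $V_k$ contains a vector satisfying (6) is determined by $b_1,\dots,b_k$. For $p=n$ such a vector requires a singular value below $n^{-2}$. So for $p=n-1$ it exists with probability at most $0.081+n^{-1/2}$.

For (7), let $z_i$ be the $A$-orthogonal projection of $A^{-1}e$ on $V_i$, and put $r_i=e-Az_i$, $r_0=e$. Let $s_i$ be $v_i$ minus its $A$-orthogonal projection on $V_{i-1}$. Then $r_i-r_{i-1}$ is a multiple of $As_i$, so

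$$\|r_i\|\ge\|r_{i-1}\|\sin\angle(r_{i-1},As_i).$$

By Lemma 3, $As_i=y_i+\beta a_i^2v_i+\beta a_i\xi_i$, where $y_i$, like $v_i$ and $r_{i-1}$, is determined by $b_1,\dots,b_{i-1}$. Let $\Pi_i$ be the orthogonal projection on the complement of the span of $V_i$, $y_i$ and $r_{i-1}$. Its rank is at least $n/2$. On the event (5) we have $\|As_i\|\le\|A\|^{1/2}\|v_i\|_A\le2$, so the sine is at least $\beta a_i\|\Pi_i\xi_i\|/2$.

Since $P(\chi_m<1)\le0.7^m$, all the products $a_i\|\Pi_i\xi_i\|$ are at least $1$, except with probability $2k\cdot0.7^{n/2}$. If they are and (5) holds, the $A$-distance from $A^{-1}e$ to $V_k$ is

$$\|r_k\|_{A^{-1}}\ge(\beta/2)^k/\sqrt2\ge\beta^{n/10}.$$

It remains to add the two probabilities and divide by the probability of (5). ∎

The next lemma shows that the costs of successive problems of this kind add up.

**Lemma 6.** *Let independent admissible matrices $\Gamma_1,\dots,\Gamma_J$ determine the answers of an oracle. Put $W_j=\Gamma_j^T\Gamma_j$ and fix $\beta_j\in(0,n^{-5}]$. Suppose that for each $j$ certain calls are declared $j$-successful, with the following properties.*

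1. *For $j\ge2$, a $j$-successful call is $(j-1)$-successful.*
2. *The matrices $\Gamma_1,\dots,\Gamma_j$ determine whether a call is $j$-successful and, if it is not, its answer.*
3. *A call and $\Gamma_1,\dots,\Gamma_{j-1}$ determine a subspace $V$ of dimension at most $4$. If the call is $j$-successful, $V$ is exceptional for $(W_j,\beta_j)$. If it is not, and is of first order, its answer is determined by $\Gamma_1,\dots,\Gamma_{j-1}$ and the products $W_jv$, $v\in V$.*

*Put $q=\lfloor n/160\rfloor$. The probability that a method reaches a $J$-successful call after spending less than $\frac J2\min\{w,q\}$ on the preceding calls is at most $1/4$.*

PROOF. Fix the random choices of the method. Let $T_j$ be the index of the first $j$-successful call, and put $T_0=1$. Call $j$ *cheap* if $T_j<\infty$ and the calls $T_{j-1},\dots,T_j-1$ together cost less than $\min\{w,q\}$. These calls are then of first order, and there are fewer than $q$ of them.

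Condition on $\Gamma_1,\dots,\Gamma_{j-1}$. By property 2 this fixes $T_{j-1}$ and the call with that index, while $\Gamma_j$ remains admissible. Starting with that call, simulate $q$ calls, computing the answers as in property 3 and stopping if that rule does not apply. This uses at most $4q\le n/40$ products with $W_j$. If $j$ is cheap, the simulation produces the true calls up to and including call $T_j$, so the span of the vectors used is exceptional. By Lemma 5, $j$ is cheap with probability at most $1/8$.

The event in the lemma requires more than $J/2$ cheap indices. Markov's inequality completes the proof. ∎

We turn to the geometry. A paraboloid keeps an $O(1)$-barrier when its sections are deformed slowly, however large the total deformation becomes.

**Lemma 7.** *There are constants $\eta_0\in(0,1/2]$ and $\kappa\ge1$ with the following property. Let positive definite matrices $M(t)$ and vectors $\mu(t)\in R^{n-1}$ depend smoothly on $t>0$, and let*

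$$t^k\|M^{-1/2}M^{(k)}M^{-1/2}\|\le\eta_0\quad(k=1,2,3),\qquad t^k\|\mu^{(k)}\|_M\le\eta_0\sqrt t\quad(k=2,3).$$

*Put $u(t,z)=t-\|z-\mu(t)\|_{M(t)}^2$. Then $Q=\{(t,z)\mid t>0,\ u>0\}$ is convex, and $-\kappa\ln u$ is a $2\kappa$-barrier on $Q$.*

PROOF. Fix $(t,z)\in Q$ and write an arbitrary direction as $h=(at,\ \zeta+at\mu'(t))$. Put $b=\|\zeta\|_M/\sqrt t$ and $|h|^2=a^2+b^2$. The vector $z-\mu$ has $M$-norm less than $\sqrt t$. Along $h$ its first derivative is $\zeta$, and its derivatives of orders $k=2,3$ have $M$-norm at most $\eta_0|a|^k\sqrt t$.

Let $tU_k$ be the $k$-th derivative of $u$ along $h$. Then $0<U_0\le1$, and the Leibniz rule gives

$$|U_1-a|\le2b+\eta_0|a|,\qquad U_2=-2b^2+O(\eta_0|h|^2),\qquad U_3=O(\eta_0|h|^3).$$

The first inequality implies $|h|^2\le8U_1^2+33b^2$. For small $\eta_0$ it follows that $U_1^2/2-U_2\ge|h|^2/20$. The derivatives of $F=-\ln u$ along $h$ therefore satisfy

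$$F'=-\frac{U_1}{U_0},\qquad F''=\frac{U_1^2}{U_0^2}-\frac{U_2}{U_0}\ge\frac{U_1^2}{2U_0^2}+\frac{|h|^2}{20U_0},$$

$$F'''=-\frac{2U_1^3}{U_0^3}+\frac{3U_1U_2}{U_0^2}-\frac{U_3}{U_0}.$$

Thus $F''>0$ for $h\ne0$, and $(F')^2\le2F''$. Moreover $|U_2|/U_0=O(F'')$ and, since $U_0\le1$, $|U_3|/U_0=O((F'')^{3/2})$. Hence $|F'''|\le2\sqrt\kappa\,(F'')^{3/2}$ for a constant $\kappa\ge1$.

The set $Q$ is open and connected, and $F\to\infty$ at its boundary. For fixed $x\in Q$, the set of $y$ with $[x,y]\subset Q$ is open. It is also closed in $Q$, because $F\le\max\{F(x),F(y)\}$ on each such segment. So it equals $Q$, and $Q$ is convex. ∎

We now encode $\Gamma_1,\dots,\Gamma_J$ in a slowly changing family of ellipsoids. Put $\eta=\eta_0/6$. Fix a nondecreasing $C^\infty$ function $\vartheta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

We also need a $C^\infty$ function $\chi:R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\ell_1,\infty)$, with $\ell_1=O(\ln n)$ and

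$$(8)\qquad |\chi^{(k)}|\le\eta\,\big(\min\{\chi,1-\chi\}+n^{-4}\big),\quad k=1,2,3.$$

To obtain it, put $\chi_0(s)=\vartheta(s+4\ln n+1)/(1+\exp(-s))$ for $s\le0$ and $\chi_0(s)=1-\chi_0(-s)$ for $s\ge0$. This function is logistic on $[-4\ln n,4\ln n]$, and elsewhere its first three derivatives are $O(n^{-4})$. It thus satisfies (8) with some constant in place of $\eta$. A shift and a dilation by a constant factor give $\chi$.

Write $\Gamma_j=[G_j,-g_j]$ and put

$$\ell=\ell_1+10\ln n,\qquad\sigma_j=j\ell,\qquad\rho_j=n^{-3}\exp(-(\sigma_{j-1}+\ell_1)/2),$$

$$B_0=I,\quad m_0=0,\qquad B_j=G_jB_{j-1},\qquad m_j=m_{j-1}+\rho_jB_j^{-1}g_j.$$

For $\sigma_{j-1}\le\sigma\le\sigma_j$, with $\chi=\chi(\sigma-\sigma_{j-1})$ and $\vartheta=\vartheta(\sigma-\sigma_{j-1}-\ell_1)$, define

$$M(\sigma)=B_{j-1}^T\big((1-\chi)I+\chi G_j^TG_j\big)B_{j-1},\qquad m(\sigma)=m_{j-1}+\vartheta\,(m_j-m_{j-1}).$$

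Extend $M$ and $m$ by constants to $\sigma\le0$ and $\sigma\ge\sigma_J$. Both are smooth. Finally, let

$$P(\sigma,y)=\exp(\sigma)\,\|y-m(\sigma)\|^2_{M(\sigma)},\qquad E_\sigma=\{y\mid P(\sigma,y)<1\}.$$

In each interval the shape of $E_\sigma$ changes first, then its centre moves, and then it only shrinks.

**Lemma 8.** *If all $\Gamma_j$ satisfy (5), the following statements hold.*

1. *For $k=1,2,3$ we have $\|M^{-1/2}M^{(k)}M^{-1/2}\|\le\eta$ and $\|m^{(k)}\|_M\le\eta\exp(-\sigma/2)$.*
2. *We have $\partial_\sigma P>0$ wherever $P\ge1$. Hence $E_\sigma$ decreases as $\sigma$ increases.*
3. *Let $V_j(y)$ be the span of $e$ and $(B_{j-1}(y-m_{j-1}),0)$. For $\sigma\le\sigma_j$, the value $P(\sigma,y)$ and its first derivatives are determined by $\Gamma_1,\dots,\Gamma_{j-1}$ and the products $W_jv$, $v\in V_j(y)$.*
4. *If $y\in E_{\sigma_j}$, then $V_j(y)$ contains a vector satisfying (6) for $W_j$.*

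PROOF. Every eigenvalue $s$ of $G_j^TG_j$ lies in $[n^{-4},n^4]$. Considering $s\ge1$ and $s\le1$ separately, we get

$$\big(\min\{\chi,1-\chi\}+n^{-4}\big)|s-1|\le1-\chi+\chi s.$$

With (8) this proves the bound for $M$. The centre moves only when $0\le\sigma-\sigma_{j-1}-\ell_1\le1$. There $M=B_j^TB_j$, so $\|m^{(k)}\|_M=O(\rho_j\|g_j\|)=O(n^{-1}\exp(-\sigma/2))$. This proves statement 1, which in turn gives $\partial_\sigma P\ge(1-\eta)P-2\eta\sqrt P$ and statement 2.

Since $\vartheta=0$ whenever $\chi<1$, on the $j$-th interval we have

$$\exp(-\sigma)P=(1-\chi)\|B_{j-1}(y-m_{j-1})\|^2+\chi\langle W_jv,v\rangle,\qquad v=(B_{j-1}(y-m_{j-1}),\ \vartheta\rho_j).$$

This gives statement 3. If $y\in E_{\sigma_j}$, the same formula at $\sigma=\sigma_j$ gives

$$\langle W_jv,v\rangle<\exp(-\sigma_j)=n^{-4}\rho_j^2\le n^{-4}\|v\|^2.\qquad∎$$

**Theorem 2.** *There are absolute constants $n_0,C_0$ with the following property. Let $n\ge n_0$, $w\in[1,\infty]$, $d=\min\{w,n\}$, $\Delta\ge C_0\ln(d+1)$ and $0<\varepsilon\le1/3$. Every randomized method that solves $S(n,\Delta)$ has cost*

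$$\Omega\left(\frac d{\ln(d+1)}\Big(\Delta+\ln\ln\frac1\varepsilon\Big)\right).$$

*This remains true for the strongly convex $C^\infty$ members of the class (with no prescribed modulus), and if each call returns its data at all points of a chosen line.*

PROOF. We construct two families of functions in dimension $n$, and adjust the dimension at the end. The output of the method is regarded as a last call.

*(a) A function on a convex domain.* Apply Lemma 7 with the matrices $M(\ln t)$ and the centres $\mu(t)=t\,m(\ln t)$. Its hypotheses follow from Lemma 8. Indeed, for $k\le3$ the operator $t^k\,d^k/dt^k$ is a combination of $\sigma$-derivatives whose coefficients have absolute sum at most $6$, and

$$t^2\mu''=t(m''+m'),\qquad t^3\mu'''=t(m'''-m').$$

Here $u=t(1-P(\ln t,z/t))$, so $Q=\{(t,z)\mid t>0,\ z/t\in E_{\ln t}\}$. The function

$$f=\kappa\big(-\ln u+t\exp(-\sigma_J-2)\big)$$

is self-concordant on $Q$ and has compact sublevel sets. Since $u\le t$, with equality at the centres, its minimum is $f^*=-\kappa(\sigma_J+1)$. Near $x_0=(1/2,0)$ it does not depend on the $\Gamma_j$, and $f(x_0)-f^*\le\kappa(\sigma_J+2)$. If $\ln t\le\sigma_J$, then $f\ge f^*+\kappa$. Hence

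$$(9)\qquad f(t,z)<f^*+1\ \Longrightarrow\ z/t\in E_{\sigma_J}.$$

Let a call be an affine subspace of dimension at most two. Its answer is its intersection with $Q$, together with $f$ and $\nabla f$ there, and also the Hessian for a second-order call. Declare it $j$-successful if it contains a point with $t>0$ and $z/t\in E_{\sigma_j}$. If it is not $j$-successful, all its points in $Q$ have $\ln t<\sigma_j$.

The vector $(B_{j-1}(z-tm_{j-1}),0)$ is linear in $(t,z)$. So all the spaces $V_j(z/t)$ belonging to one call lie in a subspace of dimension at most $4$. By Lemma 8, the hypotheses of Lemma 6 hold with $\beta_j=n^{-5}$.

*(b) Extension to $R^n$.* The numbers $\Lambda$ and $\delta$ below can be chosen independently of the $\Gamma_j$, because these range over a compact set and all functions and derivatives involved depend on them continuously. The two numbers therefore reveal no information.

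Put $s_0=f(x_0)+1$, and let $\gamma$ be the Minkowski functional of $\{f\le s_0+2\}$ with centre $x_0$. By the implicit function theorem it is smooth away from $x_0$. The Hessian of $\gamma^2$ is positive definite there, since the level surface of $f$ has positive curvature. For large $\Lambda$ the function $f_1=s_0+2+\Lambda(\gamma^2-1)$ satisfies

$$f_1\le f-1\ \text{ on }\{f\le s_0+1\},\qquad f_1\ge f+1\ \text{ on }\{s_0+3\le f\le s_0+4\}.$$

Let $\psi$ be smooth and convex, with $\psi(s)=\max\{s,0\}$ for $|s|\ge1$. Define $\tilde f=f_1+\psi(f-f_1)$ on $\{f<s_0+4\}$ and $\tilde f=f_1$ elsewhere. Then $\tilde f$ is smooth on $R^n$, equals $f$ on $\{f\le s_0+1\}$, and exceeds $s_0+1$ elsewhere. Its Hessian dominates a convex combination of those of $f$ and $f_1$. By compactness and the homogeneity of $\gamma$, it is strongly convex and has a bounded third derivative. So for some $\delta\in(0,1]$, in every direction,

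$$|\tilde f'''|\le2\delta^{-1/2}(\tilde f'')^{3/2}.$$

We restore self-concordance by an outer function. Choose a smooth $\omega>0$ with $0\le\omega'\le1$ and $\omega(r)=r$ for $r\ge\delta$. Define $\Phi$ by $\Phi(0)=0$ and

$$\Phi'(s)=1+\int_{s_0-s}^\infty\frac{dr}{\omega(r)^2}\ \ge\ 1+\frac1{\omega(s_0-s)}.$$

Then $0<\Phi''\le(\Phi')^2$ and $|\Phi'''|\le2(\Phi'')^{3/2}$. Also $\Phi'(s)\ge1/\delta$ for $s\ge s_0$, and $1\le\Phi'(s)\le2$ for $s\le s_0-1$.

Along any direction, $\Phi(\tilde f)''=a+b$ with $a=\Phi'\tilde f''$ and $b=\Phi''(\tilde f')^2$. We have $\Phi'|\tilde f'''|\le2a^{3/2}$ everywhere. Where $\tilde f<s_0+1$ this follows from the self-concordance of $f$, and elsewhere from $\Phi'\ge1/\delta$. Therefore

$$|\Phi(\tilde f)'''|\le2a^{3/2}+3a\sqrt b+2b^{3/2}\le4(a+b)^{3/2}.$$

Thus $\varphi=4\Phi(\tilde f)$ is self-concordant, strongly convex and $C^\infty$ on $R^n$. The gap of $x_0$ is at most $8\kappa(J\ell+2)$. By (9), every point of gap at most $1/3$ is $J$-successful. An affine change of variables independent of the $\Gamma_j$ gives $x_0=0$ and $H(0)=I$.

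If the ray from $x_0$ through $x$ meets $\{f=s_0+2\}$ at $x'$, then

$$\nabla\gamma(x)=\nabla f(x')/\langle\nabla f(x'),x'-x_0\rangle.$$

Differentiation shows that the Hessian of $\gamma$ at $x$ needs, in addition, only the Hessian of $f$ at $x'$. A call for $\varphi$ along a line is therefore answered by one call of the same order for $f$, on the affine hull of the line and $x_0$. By Lemma 6, the cost of solving $S(n,\Delta)$ is at least

$$(10)\qquad \tfrac12J\min\{w,\lfloor n/160\rfloor\}$$

whenever $8\kappa(J\ell+2)\le\Delta$.

*(c) The dependence on $\varepsilon$.* Put $r_1=1/n$, $r_{j+1}=r_j^n$ and $\beta_j=n^{-5}r_j$. Start with $\varphi_0(x)=\frac12\|x-e\|^2$. Suppose that in certain affine coordinates $y$, determined by $\Gamma_1,\dots,\Gamma_{j-1}$, the function $\varphi_{j-1}$ equals $\frac12\|y\|^2$ plus a constant on $S_{j-1}=\{\|y\|\le r_j\}$. Define

$$\varphi_j=\varphi_{j-1}+\beta_j\,\vartheta\big(2-2\|y\|/r_j\big)\Big(\tfrac12\langle W_jy,y\rangle-r_j\langle e,y\rangle\Big).$$

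The added term is supported in $S_{j-1}$, and its $k$-th derivative in $y$ is $O(r_j^{3-k}/n)$ for $0\le k\le3$. So $\varphi_j$ is again self-concordant and strongly convex.

For $\|y\|\le r_j/2$ it is quadratic, with Hessian $A=I+\beta_jW_j$ and minimizer $y^*=\beta_jr_jA^{-1}e$. Take $A^{1/2}(y-y^*)$ as the next coordinates. Then $S_j\subset\{\|y\|<r_j/2\}$, and the induction continues. The final function $\varphi_J$ belongs to $S(n,1)$ and agrees with $\varphi_j$ outside $S_j$.

Declare a line $j$-successful if it meets $S_j$, and let $V$ be the span of its points in the coordinates $y$. If $y\in S_j$, then, since $\beta_j\ge r_j^6$,

$$\|y/(\beta_jr_j)-A^{-1}e\|_A\le r_j^{n-7}<\beta_j^{n/10}.$$

This is (7), and the other hypotheses of Lemma 6 follow from the formula for $\varphi_j$. If $\varepsilon\le r_{J+1}^3$, every point of gap at most $\varepsilon$ lies in $S_J$, by convexity. So (10) is also a lower bound whenever $3n^J\ln n\le\ln\frac1\varepsilon$.

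*(d) Conclusion.* Use both families in dimension $n'=\max\{n_0,\lfloor d\rfloor\}\le n$, and add half the sum of the squares of the remaining variables. Then (10) is $\Omega(Jd)$, and $\ell=O(\ln n')=O(\ln(d+1))$.

For large $C_0$, part (b) allows $J=\Omega(\Delta/\ln(d+1))$. If $\ln\ln\frac1\varepsilon\ge4\ln n'$, part (c) allows $J\ge\ln\ln\frac1\varepsilon/(2\ln n')$. Otherwise $\ln\ln\frac1\varepsilon\le\Delta$, and the first bound suffices. ∎

Theorems 1 and 2 together give (2).

## 5. Interior point methods

Consider the minimization of a given linear function $\langle c,x\rangle$, $c\neq0$, over a bounded open convex set $Q\subset R^n$. The set is described by a $\nu$-barrier $F$, with minimizer $0$ and Hessian $I$ at $0$. A call returns $F(x),\nabla F(x)$ if $x\in Q$, and some separating vector otherwise. With probability at least $1/2$, the method must return $x\in Q$ with

$$\langle c,x\rangle-\inf_Q\langle c,\cdot\rangle\le\varepsilon\Big(\sup_Q\langle c,\cdot\rangle-\inf_Q\langle c,\cdot\rangle\Big).$$

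With Hessians, $O(\sqrt\nu\ln(\nu/\varepsilon))$ iterations suffice (see [11]).

**Theorem 3.** *There are absolute constants $n_0,\nu_0,C_0$ such that for $n\ge n_0$, $\nu\ge\nu_0$ and $0<\varepsilon\le n^{-C_0}$, every randomized method needs*

$$\Omega\Big(\frac n{\ln n}\ln\frac1\varepsilon\Big)$$

*calls in the worst case. If also $\nu\le n^{1/8}$, a deterministic method attains this bound up to a constant factor.*

PROOF. For the lower bound, apply Lemma 7 with the matrices $M(-\ln t)$ and the centres $m(-\ln t)$. Its hypotheses again follow from Lemma 8, and now $u=t(1-P(-\ln t,z))$. Let

$$Q=\{(t,z)\mid 0<t<3,\ u>0\},\qquad F=-\kappa\ln u-\kappa\ln(3-t),$$

and minimize $t$. Then $F$ is a $3\kappa$-barrier with minimizer $(3/2,0)$. Near this point it does not depend on the $\Gamma_j$, so a fixed affine map gives the required normalization.

For $t\ge3$ or $t\le0$ the oracle returns the separating vector $(1,0)$ or $(-1,0)$, respectively. For any other $(t,z)\notin Q$, Lemma 8 gives a unique $t'\ge t$ with $u(t',z)=0$, and the oracle returns $-\nabla u(t',z)$. This is an outer normal to the convex set $\{u>0\}$ at $(t',z)$. Its first component is negative, so it is a separating vector for $(t,z)$.

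Declare $(t,z)$ $j$-successful if $z\in E_{\sigma_j}$. If it is not, the answer involves $P(\sigma,z)$ and its first derivatives only for $\sigma\le\sigma_j$. By Lemma 8, Lemma 6 applies with $V=V_j(z)$ and $w=\infty$. For $J=\lfloor\ell^{-1}\ln\frac1{3\varepsilon}\rfloor$ every acceptable output is $J$-successful. This proves the lower bound with $\nu_0=3\kappa$.

For the upper bound, let $\|c\|=1$, and let $x(\tau)$ minimize $\varphi_\tau=\tau\langle c,\cdot\rangle+F$. We maintain a point $x$ whose gap for $\varphi_\tau$ is at most $1$. By Lemma 1 and convexity, this holds initially for $x=0$ and $\tau=1/2$.

By Lemma 2, $\|x-x(\tau)\|_x=O(1)$, and the local norms at these two points differ by a bounded factor. Since $\nabla F(x(\tau))=-\tau c$, the barrier inequality and Lemma 1 give

$$(11)\qquad \tau\Big(\langle c,x\rangle-\inf_Q\langle c,\cdot\rangle\Big)\le O(\sqrt\nu)+\nu=O(\nu).$$

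Put $\tau'=n^{1/4}\tau$. Since $\langle c,x(\tau')\rangle\le\langle c,x(\tau)\rangle$, the last part of Lemma 1 gives $\|x(\tau')-x\|_x\le C\nu$ for a constant $C\ge1$. By (11), after enlarging $C$, the gap of $x$ for $\varphi_{\tau'}$ is at most $D_0=Cn^{1/4}\nu$.

By Lemma 4, one cycle for $\varphi_{\tau'}$ with $R=C\nu$ and $\theta=1/(3D_0)$ reduces this gap to at most $1$. It costs $O(n+\sqrt n\,\nu^4)=O(n)$ calls. In the next cycle, (3) can be used with $B=A$ and $K=2K(D_0)$.

Since $Q$ contains the open unit ball, the range of $\langle c,\cdot\rangle$ has length at least $2$. By (11), $O(1+\ln(\nu/\varepsilon)/\ln n)=O(\ln\frac1\varepsilon/\ln n)$ cycles suffice. ∎

## REFERENCES

[1] D. ADIL, B. BULLINS, A. SIDFORD and C. ZHANG, *Balancing gradient and Hessian queries in non-convex optimization*, arXiv:2510.20786.

[2] M. BRAVERMAN, E. HAZAN, M. SIMCHOWITZ and B. WOODWORTH, *The gradient complexity of linear regression*, Conference on Learning Theory, 2020.

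[3] R.P. BRENT, *Some efficient algorithms for solving systems of nonlinear equations*, SIAM J. Numer. Anal. 10 (1973), 327–344.

[4] L. CHEN, C. LIU, L. LUO and J. ZHANG, *Faster Newton methods for convex and nonconvex optimization in gradient complexity*, arXiv:2501.17488.

[5] N. DOIKOV, E.M. CHAYTI and M. JAGGI, *Second-order optimization with lazy Hessians*, International Conference on Machine Learning, 2023.

[6] N.I. ĐURANOVIĆ-MILIČIĆ, *A modification of an optimization method* (received 1993).

[7] W. GAO and D. GOLDFARB, *Quasi-Newton methods: superlinear convergence without line searches for self-concordant functions*, Optim. Methods Softw. 34 (2019), 194–217.

[8] Q. JIN and A. MOKHTARI, *Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance*, 2025.

[9] A.S. NEMIROVSKY and D.B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

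[10] Yu. NESTEROV, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[11] Yu. NESTEROV and A. NEMIROVSKII, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[12] B.N. PSHENICHNYI and Yu.M. DANILIN, *Numerical Methods in Extremal Problems* (in Russian), Nauka, Moscow, 1975.

[13] V.E. SHAMANSKII, *A modification of Newton's method*, Ukrain. Mat. Zh. 19 (1967), 133–138.

[14] A. VLADU, *Interior point methods with a gradient oracle*, ACM Symposium on Theory of Computing, 2023.
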